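# A Bernstein–von Mises theorem for the degree of informative sampling

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In the geostatistical model of Pati, Reich and Dunson, the log density of the sampling locations enters the mean of the outcomes with a coefficient $a$, and sampling is declared informative when a credible interval for $a$ excludes zero. We find the limiting form of the exact posterior under fixed-domain asymptotics on a square. The two latent fields are independent draws from Matérn-type Gaussian processes with known correlation functions of arbitrary finite smoothness. The three variances are unknown and have a compactly supported prior, and there are no covariates. We prove that the posterior is asymptotically normal, that the posterior median of $a$ is efficient, and that under a flat prior on $a$ credible intervals attain their nominal frequentist coverage. This remains true when the sampling field is more than one derivative smoother than the baseline outcome field, although $a$ then cannot be estimated consistently. For a common Matérn correlation we obtain the limiting variance in closed form, and show that, with known parameters, ordinary kriging loses a constant factor in squared error at the sampled sites whenever $a\ne0$.

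*Some key words:* Cox process; Fixed-domain asymptotics; Frequentist coverage; Improper prior; Local asymptotic mixed normality; Preferential sampling.

## 1. INTRODUCTION

The locations of spatial measurements are often related to the quantity being measured (Diggle et al., 2010). Pati et al. (2011) summarized this relation by one parameter $a$, and asked whether conclusions about $a$ come from the data or from the prior. They proved that a flat prior gives a proper posterior, and that the posterior is weakly consistent. Neither result settles the question. Propriety does not say how concentrated a posterior is. Their consistency argument concerns the joint density of a location and its outcome, and this density does not determine $a$, because a change in $a$ can be absorbed by the baseline surface. Information about $a$ comes only from the independence of two latent fields, each realized once.

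The closest results concern regression on a spatial covariate that is observed. Bolin & Wallin (2024) related consistency of generalized least squares to the Cameron–Martin space of the residual field. Datta & Stein (2025) showed that the slope is estimable in dimension $d$ if the covariate is less than $d/2$ derivatives smoother than the residual, and not if the excess is larger. Huang (2026) gave extensions and minimax rates. Likelihood theory for covariance parameters from Gaussian data at noninformative locations was developed by Tang et al. (2021), Simas & Wallin (2026) and Castruccio (2026). For informative locations, Lu et al. (2025) studied least squares and moment-based estimators on an increasing domain. These results do not describe the posterior in the present model, where the covariate is seen only through the point pattern and the likelihood is a non-Gaussian integral over a latent field.

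We obtain the limit of that posterior, for known correlation functions and unknown variances. The precision for $a$ grows polynomially, grows logarithmically or stays bounded, according to the difference in smoothness between the fields. The threshold agrees with that of Datta & Stein (2025). In the first two regimes the prior on $a$ disappears in the limit, while in the third it does not. In all three, the flat prior gives asymptotically exact coverage. To our knowledge this is the first limit law for the exact posterior of an informative sampling parameter.

The proof shows that a location carries the same information as a measurement of the log sampling density with unit error variance. Asymptotic equivalence with Gaussian white noise (Nussbaum, 1996) suggests this for smooth densities, but such equivalence fails at low smoothness (Brown & Zhang, 1998). We instead compare the curvatures of the exact and Gaussian loglikelihoods, which is possible at every smoothness. The Appendix contains the proofs.

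## 2. INFORMATIVE SAMPLING MODEL

Let $\mathcal D=[0,1]^2$. Given fields $\xi$ and $\eta$, the pairs $(s_i,y_i)$ $(i=1,\dots,n)$ are independent, with location density $p$ and

$$p(s)=\frac{e^{\xi(s)}}{\int_{\mathcal D}e^{\xi}},\qquad y_i\mid s_i\sim N\{\mu(s_i),\sigma^2\},\qquad \mu=\beta+\eta+a\xi. \tag{1}$$

Here $\xi=\tau\zeta_1$ and $\eta=\kappa\zeta_2$, where $\zeta_1$ and $\zeta_2$ are independent mean zero Gaussian processes with known covariance functions $K_1$ and $K_2$.

ASSUMPTION 1. *For $j=1,2$ and some $\nu_j>0$, the reproducing kernel Hilbert space of $K_j$ is the Sobolev space $H^{1+\nu_j}(\mathcal D)$, with an equivalent norm.*

This holds for the Matérn covariance of smoothness $\nu_j$, and it does not require stationarity. Write $\theta=(a,t,\kappa^2,\sigma^2)$, where $t=\tau^{-2}$, and use a subscript zero for true values.

ASSUMPTION 2. *The parameters $\beta$ and $a$ have flat priors. Independently, $(t,\kappa^2,\sigma^2)$ has a bounded prior density on a compact box in $(0,\infty)^3$. The true value is interior to the box, and the density is positive and continuous there.*

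Let $\Theta$ be the resulting range of $\theta$, and let $L(\theta)$ be the likelihood after integrating out $\beta$, $\xi$ and $\eta$. Probabilities $P_\theta$ refer to repetitions in which $\theta$ is fixed and the fields, locations and errors are drawn afresh. We write $P_0$ for $P_{\theta_0}$.

Put $d_j=n^{1/(1+\nu_j)}$ and

$$\mathcal I_n=\sum_{1\le k\le\min(d_1,d_2)}k^{\nu_2-\nu_1}\asymp
\begin{cases}
n^{(1+\nu_2-\nu_1)/\{1+\max(\nu_1,\nu_2)\}},&\nu_1<\nu_2+1,\\
\log n,&\nu_1=\nu_2+1,\\
1,&\nu_1>\nu_2+1.
\end{cases}$$

The local parameter is $h=R_n(\theta-\theta_0)$, where $R_n=\mathrm{diag}(r_1,\dots,r_4)$ and $(r_1^2,\dots,r_4^2)=(\mathcal I_n,d_1,d_2,n)$.

## 3. THEORETICAL PROPERTIES

### 3·1. *Asymptotic normality of the posterior*

THEOREM 1. *Under model (1) and Assumptions 1–2, there are random vectors $\Delta_n$ and symmetric matrices $J_n$, the latter depending on the data only through the locations, with the following properties under $P_0$.*

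*(i) The eigenvalues of $J_n$ are positive and bounded away from zero and infinity in probability. For each $h\in\mathbb R^4$,*

$$\log\{L(\theta_0+R_n^{-1}h)/L(\theta_0)\}=h^{\mathrm T}\Delta_n-\tfrac12h^{\mathrm T}J_nh+o_p(1).$$

*(ii) The vector $J_n^{-1/2}\Delta_n$ is asymptotically standard normal and asymptotically independent of $J_n$.*

*(iii) The posterior is proper with probability tending to one. The total variation distance between the posterior law of $h$ and $N(J_n^{-1}\Delta_n,J_n^{-1})$ tends to zero in probability.*

To interpret $J_n$, consider observing, up to additive constants,

$$dX=\xi\,ds+(nq)^{-1/2}dW_1,\qquad dY=\mu\,ds+\sigma_0(nq)^{-1/2}dW_2, \tag{2}$$

where $dW_1$ and $dW_2$ are independent white noises and $q$ is a fixed density. When $\nu_1\le\nu_2+1$ and $q$ is close to the realized $p$, the block of $J_n$ for $(a,t,\kappa^2)$ is close to the normalized Fisher information in (2). Lemma 6 makes this precise.

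### 3·2. *Coverage and the influence of the prior*

COROLLARY 1. *Under the conditions of Theorem 1, the following hold for every $a_0$.*

*(i) The posterior probability $\Pi(a\le a_0\mid y,s)$ converges in distribution to the uniform law on $(0,1)$. Hence one-sided and equal-tailed credible intervals have their nominal coverage in the limit.*

*(ii) Equal-tailed intervals have length of exact order $\mathcal I_n^{-1/2}$ in probability. The posterior median $\tilde a$ is efficient: for any estimator $\hat a$, any $x>0$ and any $C_n\to\infty$,*

$$\liminf_{n\to\infty}\Big\{\sup_{\theta:|h|\le C_n}P_\theta(r_1|\hat a-a|>x)-P_0(r_1|\tilde a-a_0|>x)\Big\}\ge0.$$

*(iii) If $\nu_1>\nu_2+1$, there is no consistent estimator of $a$. The variance of the approximating normal law of $a$ converges in probability to $\kappa_0^2/\|\xi\|_{K_2}^2>0$, where $\|\xi\|_{K_2}$ is the distance from $\xi$ to the constants in the reproducing kernel Hilbert space of $K_2$.*

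*(iv) Replace the flat prior on $a$ by a bounded, positive, continuous density $\pi_a$. If $\nu_1\le\nu_2+1$, the posterior changes by $o_p(1)$ in total variation. Otherwise, the approximating normal density of $a$ is multiplied by $\pi_a$ and renormalized.*

Taking $a_0=0$ in (i) shows that the credible interval test for informative sampling has the correct asymptotic size. When $a$ is estimable, the ranges may also be unknown, with a discrete prior of the kind used by Pati et al. (2011) for their propriety theorem.

COROLLARY 2. *Let $K_j$ be $\rho_j^{2\nu_j}$ times the Matérn correlation with range $\rho_j$ and known smoothness $\nu_j$, where $\nu_1\le\nu_2+1$. Let $\theta$ have a prior satisfying Assumption 2. Independently, give $(\rho_1,\rho_2)$ a prior with finite support containing the true pair. Then Theorem 1(iii) and Corollary 1(i)–(ii) hold for the marginal posterior of $\theta$, with the same $\Delta_n$ and $J_n$ as when the ranges are known.*

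### 3·3. *Exact constants for a common Matérn correlation*

Suppose that $K_1=K_2$ is the Matérn correlation with smoothness $\nu$ and range $\rho$, parameterized so that the argument of the Bessel function is $2\nu^{1/2}\|s-s'\|/\rho$. Dropping the subscript zero, put $\gamma=1/(1+\nu)$, $c_\nu=4\pi\nu(4\nu/\rho^2)^\nu$ and

$$D_n=\frac{\gamma(c_\nu n)^\gamma}{4\sin(\pi\gamma)}\int_{\mathcal D}p^\gamma,\qquad
\Lambda=\begin{pmatrix}\tau^2&a\tau^2/\sigma\\a\tau^2/\sigma&(a^2\tau^2+\kappa^2)/\sigma^2\end{pmatrix},\qquad
W=\begin{pmatrix}-a&\sigma/2\\\sigma/2&0\end{pmatrix}.$$

Let $\Lambda$ have eigenvalues $l_1,l_2$ and orthonormal eigenvectors $o_1,o_2$. Set $c_{ij}=(l_j^{\gamma-1}-l_i^{\gamma-1})/(l_i-l_j)$, read as $(1-\gamma)l_i^{\gamma-2}$ when $l_i=l_j$.

THEOREM 2. *For a common Matérn correlation and under Assumption 2, the variance $v_n=(J_n^{-1})_{11}/\mathcal I_n$ of the approximating normal law of $a$ satisfies, in probability,*

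$$D_nv_n\to\frac{2}{\tau^4}\sum_{i,j=1}^2\frac{(o_i^{\mathrm T}Wo_j)^2}{c_{ij}}.$$

At $a=0$ the limit is $\sigma^2/(\tau^4c_{12})$. The realized design enters only through $\int p^\gamma$, which stays random as $n$ grows.

The simulations of Pati et al. (2011) suggested that the adjustment matters most in small samples. The next result shows that its relative benefit persists. For a predictor $\hat\mu$, let $\mathcal E(\hat\mu)=\sum_i\{\hat\mu(s_i)-\mu(s_i)\}^2$.

THEOREM 3. *For a common Matérn correlation and known $\theta$, let $\hat\mu_{\rm F}$ be the posterior mean under (1) with a flat prior on $\beta$. Let $\hat\mu_{\rm K}$ be the ordinary kriging predictor based on $\sigma^2$ and the true marginal covariance of $\mu$. Then, in probability,*

$$\mathcal E(\hat\mu_{\rm F})/D_n\to\sigma^2(\Lambda^\gamma)_{22},\qquad \mathcal E(\hat\mu_{\rm K})/D_n\to\sigma^2(\Lambda_{22})^\gamma.$$

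*The second limit exceeds the first if and only if $a\ne0$.*

The ratio of the limits is about 1·05 for $a=\sigma=1$, $\kappa=\tau$ and $\nu=2$. As $\kappa\to0$ it tends to $(1+\sigma^2/a^2)^{\nu/(1+\nu)}$, which can be arbitrarily large.

## 4. DISCUSSION

A proper posterior for $a$ need not concentrate, as Corollary 1(iii) shows. The stronger reason to use a flat prior is that its intervals are calibrated whether or not the posterior concentrates. This coverage averages over the latent fields. Some averaging is unavoidable, since the fixed pairs $(a,\eta)$ and $(a+c,\eta-c\xi)$ give the same distribution of the data.

The results treat the smoothness parameters as known. They do not cover continuous priors on the ranges, covariates, squared exponential covariances or approximations with a fixed number of knots. Unknown smoothness seems the most useful extension. It requires further arguments, because covariance operators of different smoothness are not comparable.

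## APPENDIX

### *Notation and standard results*

Put $\alpha_j=1+\nu_j$ and $\alpha=\min(\alpha_1,\alpha_2)$. Case A means $\alpha_1\le\alpha_2$, and case B means $\alpha_1>\alpha_2$. Positive constants $c$ and $C$ may change from line to line. A quantity is *negligible* if it is $O(n^{-k})$, or $O_p(n^{-k})$, for every $k$. We write $F[f]=F(f,f)$ for a quadratic form. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$.

We use three standard results.

(F1) If a density $e^{-U}$ satisfies $\nabla^2U\ge V^{-1}$, then $\mathrm{var}(f)\le E(V[\nabla f])$. Functions that are 1-Lipschitz for the norm $V^{-1}[\cdot]^{1/2}$ have Gaussian tails about their means, with absolute constants (Brascamp & Lieb, 1976; Bakry et al., 2014). If also $\nabla^2U\le V_-^{-1}$, the covariance is at least $V_-$, by the Cramér–Rao inequality.

(F2) If a centred vector $X$ has such Gaussian concentration for Euclidean Lipschitz functions, then $\mathrm{pr}(|X^{\mathrm T}AX-EX^{\mathrm T}AX|>x\|A\|_2)\le2e^{-cx}$ for $x\ge1$ (Adamczak, 2015).

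(F3) If $Y_1,\dots,Y_n$ are independent positive rank-one operators with $\|Y_i\|\le n^{-c}$ and $\|\sum EY_i\|\le C$, then $\|\sum(Y_i-EY_i)\|=O_p\{(n^{-c}\log n)^{1/2}\}$. This follows from the operator Bernstein inequality of Minsker (2017).

Integrating out $\beta$ replaces the outcomes by $n-1$ orthonormal contrasts, still called $y$. Let $Sf$ be the same contrasts of $f(s_1),\dots,f(s_n)$. Adding constants to the fields now has no effect, so we centre each $\zeta_j$ to have integral zero.

Let $f_k$ $(k\ge1)$ be the coefficients of $f$ in the eigenbasis of the smoother centred kernel, and put $|f|_b^2=\sum k^bf_k^2$. By Assumption 1 the eigenvalues of $K_j$ have order $k^{-\alpha_j}$. By interpolation, $|\cdot|_b$ is equivalent to the $H^b$ norm modulo constants for $0\le b\le\max_j\alpha_j$. Hence $K_j\asymp\mathrm{diag}(k^{-\alpha_j})$ as operators, and Agmon's inequality gives

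$$\|f-\textstyle\int f\|_\infty^2\lesssim|f|_0^{2-2/\alpha_j}|f|_{\alpha_j}^{2/\alpha_j}. \tag{A1}$$

Suppose that the Cameron–Martin unit ball of a covariance $\mathcal C$ satisfies $|f|_{\alpha_j}\lesssim1$ and $|f|_0^2\lesssim k^{-\alpha_j}$. By (A1) its pointwise variances, modulo constants, are $O(k^{1-\alpha_j})$, so

$$\mathrm{tr}(S\mathcal CS^{\mathrm T})\lesssim nk^{1-\alpha_j}. \tag{A2}$$

Define $\varpi=\min(1,d_1^{\alpha_2-\alpha_1})$, $\varrho^2=\varpi d_1$ and $\|f\|_*^2=\sum\{\min(n,k^{\alpha_2})+k^\alpha\}f_k^2$. Comparing exponents gives

$$\varrho\lesssim\min(r_1,r_2),\qquad \|f\|_*^2\lesssim\varpi(n|f|_0^2+|f|_{\alpha_1}^2). \tag{A3}$$

In case A the first bound reduces to $(\alpha_1-1)(\alpha_2-\alpha_1)\ge0$.

### *Reduction to a nearly Gaussian model*

Let $\hat p$ be the histogram on squares of side $\lceil n^{1/4}\rceil^{-1}$, and let $\mathcal A=\{C_0^{-1}\le\hat p\le C_0\}$. Taking $C_0$ large makes $\liminf P_0(\mathcal A)$ arbitrarily close to one. We therefore work on $\mathcal A$ and allow constants to depend on $C_0$. Put $\Theta_n=\{\theta\in\Theta:|a|\le\log n\}$. As in the multinomial–Poisson transformation (Baker, 1994), introduce an independent $\Xi\sim\mathrm{Ga}(n,1)$ and put $g=\log p+\log(\Xi/n)$.

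LEMMA 1. *There is $\epsilon=n^{-c}$ for which the following hold.*

*(i) The quantity $\sup_\theta P_\theta(\mathcal A,\ \|g-\log\hat p\|_\infty>\epsilon/2)$ is negligible.*

*(ii) On $\mathcal A$, outside an event of vanishing probability, for $j=1,2$ and all $f\in H^{\alpha_j}$,*

$$\big||Sf|^2-n\,\mathrm{var}_{\hat p}(f)\big|\lesssim\epsilon(n|f|_0^2+|f|_{\alpha_j}^2). \tag{A4}$$

*(iii) Under $P_0$, $\int_{\Theta\setminus\Theta_n}L(\theta)\,d\theta/L(\theta_0)=o_p(n^{-2})$.*

*Proof.* For some $b>0$, the Hölder-$b$ seminorm of $\xi$ has Gaussian tails. Outside a negligible event it is at most $n^{b/8}$, so $\log p$ oscillates by $O(n^{-b/8})$ on each bin. By Chernoff's inequality, outside another negligible event, bins on which $p$ averages less than $1/(2C_0)$ have $\hat p<1/C_0$, while all other counts and $\Xi$ are within a factor $1\pm n^{-1/8}$ of their means. This proves (i).

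For (ii), condition on $\xi$ and give $H^{\alpha_j}$ the squared norm $n\int f^2+|f|_{\alpha_j}^2$. By (A1) the forms $f\mapsto f(s_i)^2$ have norm $O(d_j/n)$, so (F3) applies. Pairing with the constant function controls the sample mean, and (i) allows $p$ to be replaced by $\hat p$.

For (iii), let $\mathcal A'=\mathcal A\cap\{|y|^2\le C_0n,\ |S\log\hat p|^2\ge n/C_0\}$, which has $P_0$-probability near one. Since $E_0\{1_{\mathcal A'}L(\theta)/L(\theta_0)\}=P_\theta(\mathcal A')$, it suffices to integrate the latter. On $\mathcal A'$ we have $|a||Sg|\le(C_0^{1/2}+x)n^{1/2}$, except with probability $Ce^{-cx^2}$.

For $\log n<|a|\le n^{20}$, take $x$ to be a small multiple of $|a|$. Then $|Sg|\le|S\log\hat p|/2$, which has negligible probability by (i). For $|a|>n^{20}$, take $x=|a|^{1/2}$. All the values $\xi(s_i)$ then lie within $4(n/|a|)^{1/2}$ of each other. On $\mathcal A$ there are sample points in each of ten fixed disjoint closed squares. At fixed points of these squares, the nine increments of $\xi$ have a uniformly bounded density. A union bound over indices, followed by the Cauchy–Schwarz inequality to remove the ten factors $p(s_i)$, bounds the probability by $Cn^{10}(n/|a|)^{9/4}$. Its integral over $|a|>n^{20}$ is $o(n^{-2})$. □

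Let $(\lambda_k,e_k)$ be the eigenpairs of $K_1$, and truncate the expansion of $\zeta_1$ after $N$ terms. By (A1) and Dudley's bound, the remainder has expected supremum $O(N^{-c})$. Choose $N$ to be a power of $n$ so large that this and the resulting change in the law of the data are $O(n^{-10})$, the latter in total variation uniformly on $\Theta_n$. Since $\det R_n=O(n^2)$, it suffices to treat the truncated model. Lemma 1(i)–(ii) hold for it unchanged.

Now $g$ lies in $\mathcal F=\mathrm{span}(1,e_1,\dots,e_N)$. Let $Q[g]=\sum_{k\le N}(\int ge_k)^2/\lambda_k$. The joint density of $(g,s)$ is a constant multiple of

$$t^{N/2}\exp\Big\{-\tfrac12tQ[g]+\sum_ig(s_i)-n\int e^g\Big\}.$$

Let $\psi$ equal the exponential function on $[-\epsilon,\epsilon]$, and extend it to a $C^2$ function that is quadratic on either side. The *modified model* replaces $n\int e^g-\sum g(s_i)$ by

$$\Phi(g)=n\int\hat p\,\psi(g-\log\hat p)-\sum_ig(s_i).$$

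Call its integrated likelihood $\tilde L$. We use coordinates on $\mathcal F$ that are orthonormal for $n\int f^2\hat p$. Then $\|\nabla^2\Phi-I\|\le2\epsilon$ everywhere.

LEMMA 2. *The following hold up to negligible errors. Uniformly on $\Theta_n$, $L(\theta)/L(\theta_0)\le2\tilde L(\theta)/\tilde L(\theta_0)$. If $\tilde L\ge\tilde L(\theta_0)/n$ on the segment from $\theta_0$ to $\theta$, then $L(\theta)/\tilde L(\theta)=1$, again uniformly. At $\theta_0$, the original and modified posteriors of $g$, given $s$ or given $(s,y)$, agree in total variation and in their first two moments.*

*Proof.* Write $L=L_{\rm in}+L_{\rm out}$, according to whether $\|g-\log\hat p\|_\infty\le\epsilon/2$. The supremum of a function on the box $\Theta_n$ is bounded by a constant times the sum of the $L^1$ norms of its mixed derivatives of order at most one in each coordinate. The corresponding derivatives of the complete-data density, divided by that density, have second moments bounded by a power of $n$. Lemma 1(i) and the Cauchy–Schwarz inequality therefore show that $\sup_{\Theta_n}L_{\rm out}(\theta)/L(\theta_0)$ is negligible.

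Let $F_\theta=L_{\rm in}(\theta)/\tilde L(\theta)\le1$. Apply (F1), under the modified posterior, to the function of $\|g-\log\hat p\|_\infty$ that rises linearly from zero at $\epsilon/2$ to one at $\epsilon$. The two models agree on the intervening shell, and $\|f\|_\infty^2\lesssim(I+Q)[f]$. Hence

$$F_\theta(1-F_\theta)\lesssim\epsilon^{-2}L_{\rm out}(\theta)/\tilde L(\theta).$$

At $\theta_0$ this gives $1-F_{\theta_0}\lesssim\epsilon^{-2}L_{\rm out}/L_{\rm in}$, which is negligible. Along a segment as in the statement the right side is negligible, so by continuity $1-F_\theta$ stays negligible. Together with $L\le\tilde L+L_{\rm out}$, this proves the first two assertions.

The total variation assertion follows, by the same argument when $y$ is omitted. Both posteriors have fourth moments of polynomial order in probability, so the assertion about moments follows from the Cauchy–Schwarz inequality. □

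We may thus compute probabilities as if, given $s$, the field $g$ were drawn from its modified posterior at $t_0$. Let $m$ and $C_s$ be its mean and covariance. Put $\Gamma_t=(I+tQ)^{-1}$ and $\Gamma=\Gamma_{t_0}$. The eigenvalues of $\Gamma$ have order $\min(1,nk^{-\alpha_1})$, so $\mathrm{tr}\,\Gamma\asymp\mathrm{tr}\,\Gamma^2\asymp d_1$. By (F1), $\pm(C_s-\Gamma)\lesssim\epsilon\Gamma^2$.

Multiply $y$ and $S$ by $(\kappa_0^2SK_2S^{\mathrm T}+\sigma_0^2I)^{-1/2}$, and call the results $y$ and $T$. Given $(g,s)$,

$$y\sim N(aTg,\Sigma_\theta),\qquad \Sigma_\theta=\kappa^2\Sigma_3+\sigma^2\Sigma_4,\qquad \Sigma_3=TK_2T^{\mathrm T},\qquad \Sigma_{\theta_0}=I.$$

For small $\delta>0$ and a fixed positive continuous density $q$, let $\mathcal A_q=\mathcal A\cap\{\|\log\hat p-\log q\|_\infty\le\delta\}$. Finitely many such events cover $\mathcal A$, up to an event of arbitrarily small probability. Below, $O_p(\delta)$ denotes $\delta$ times a tight sequence that does not depend on $q$.

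Let $H_q[f]=n\,\mathrm{var}_q(f)$. On $\mathcal F$ modulo constants, let $K=(t_0Q)^{-1}$ and $\Gamma^q=(t_0Q+H_q)^{-1}$. On $\mathcal A_q$ we have $\pm(\Gamma^q-\Gamma)\lesssim\delta\Gamma^2$, modulo constants.

LEMMA 3. *(i) Put $\omega=\|T\Gamma T^{\mathrm T}\|_2$. When (A4) holds,*

$$|Tf|\lesssim\|f\|_*,\quad\|T\Gamma^{1/2}\|^2\lesssim\varpi,\quad\mathrm{tr}(T\Gamma T^{\mathrm T})\lesssim d_1,\quad\|T\Gamma\|_2+\omega\lesssim\varrho,\quad\mathrm{tr}\,\Sigma_3\asymp\mathrm{tr}\,\Sigma_3^2\asymp d_2.$$

*In case B, $\omega\lesssim n^{-c}\varrho$.*

*(ii) We have $Q[m]=O_p(d_1)$ and $\|m\|_*^2=O_p(\mathcal I_n)$.*

*(iii) For nonrandom symmetric forms $F$ that vanish on constants, on $\mathcal A_q$,*

$$F[m]-\mathrm{tr}\{F(K-\Gamma^q)\}=O(\delta d_1\|\Gamma^{1/2}F\Gamma^{1/2}\|)+O_p(\|K^{1/2}FK^{1/2}\|_2).$$

*If $\pm F\lesssim Q$, the left side is also $O(\delta d_1)+o_p(d_1)$.*

*Proof.* We have $|Tf|^2=\min_b\{\sigma_0^{-2}|S(f-b)|^2+\kappa_0^{-2}K_2^{-1}[b]\}$. Taking $b$ to be the first $\lfloor d_2\rfloor$ terms of $f$ and using (A4) proves the first bound. The second follows from (A3).

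Split $\Gamma$ after its $k$th eigenvector. By (A2), $\mathrm{tr}(T\Gamma T^{\mathrm T})\lesssim\varpi k+nk^{1-\alpha_1}$. This is $O(d_1)$ for $k\asymp d_1$, and in case B it is $O(n^{-c}d_1)$ for $k\asymp d_1\varpi^{-1/2}$. Now use $\omega^2\lesssim\varpi\,\mathrm{tr}(T\Gamma T^{\mathrm T})$ and $\|T\Gamma\|_2^2\lesssim\varpi\,\mathrm{tr}\,\Gamma$. Splitting $K_2$ in the same way gives $\mathrm{tr}\,\Sigma_3\lesssim d_2$. By (A4), $|Sf|^2\gtrsim K_2^{-1}[f]$ on the span of the first $\lfloor d_2\rfloor$ basis functions. That many eigenvalues of $\Sigma_3$ are therefore bounded below, which completes (i).

For the rest, Lemma 2 lets us use the moments of the original posterior. Integration by parts gives

$$t_0\lambda_k^{-1}E\big(\textstyle\int\xi e_k\mid s\big)=E\big\{\sum_ie_k(s_i)-n\int e_kp\mid s\big\}.$$

Applying Jensen's inequality to either side shows that coordinate $k$ contributes $O\{\min(1,n\lambda_k)\}$ in expectation to $Q[m]$. These bounds sum to $O(d_1)$. In $\|m\|_*^2$, the terms with $k\le d_1$ have expectation $O(\mathcal I_n)$ by Jensen's inequality, and the others total $O(\varpi Q[m])$. This proves (ii).

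The variable $F[m]+\mathrm{tr}(FC_s)=E(F[\xi]\mid s)$ has mean $\mathrm{tr}(FK)$ and variance at most $2\|K^{1/2}FK^{1/2}\|_2^2$. Since $\pm(C_s-\Gamma^q)\lesssim\delta\Gamma^2$, the first claim in (iii) follows. For the second, apply the first after projecting on $e_1,\dots,e_k$ with $k=\lceil d_1^{3/2}\rceil$. The discarded coordinates contribute $O_p(nk^{1-\alpha_1})=o_p(d_1)$ to $Q[m]$. They contribute the same order to $\mathrm{tr}\{Q(K-\Gamma^q)\}$, because $0\le K-\Gamma^q\le KH_qK$. The Cauchy–Schwarz inequality controls the cross terms. □

### *Comparison with a Gaussian likelihood*

We choose the Gaussian approximation by matching the posterior mean, an idea familiar from expectation propagation (Minka, 2001). Put

$$\Psi(g)=\Phi(g)-\tfrac12|g|^2+g^{\mathrm T}\Gamma^{-1}m.$$

The law of $g$ given $s$ is proportional to $e^{-\Psi}N(m,\Gamma)$. We have $\|\nabla^2\Psi\|\le2\epsilon$, and integration by parts gives $E(\nabla\Psi\mid s)=0$. Define

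$$m_t=\Gamma_t\Gamma^{-1}m,\quad y^\circ=y-a_0Tm,\quad u=aTm_t-a_0Tm,\quad B=a\Gamma_tT^{\mathrm T},\quad\Omega=a^2T\Gamma_tT^{\mathrm T}+\Sigma_\theta.$$

Completing squares shows that, up to a constant, $\log\tilde L=\ell_1+\ell_2+G$, where

$$\begin{aligned}
2\ell_1(t)&=\Gamma_t[\Gamma^{-1}m]+N\log t+\log\det\Gamma_t,\\
2\ell_2(\theta)&=-\Omega^{-1}[y^\circ-u]-\log\det\Omega,\\
G(\theta)&=\log\int e^{-\Psi}\,dN(w,V),\\
w&=m_t+B\Omega^{-1}(y^\circ-u),\qquad V=\Gamma_t-B\Omega^{-1}B^{\mathrm T}.
\end{aligned}$$

Dots will denote derivatives along $x\mapsto\theta_0+x(\theta-\theta_0)$ for $0\le x\le1$. Put $\bar h=1+|h|$ and $\chi=|a-a_0|+|t-t_0|$, so that $\varrho\chi\lesssim\bar h$. Write $X\prec Y$ if, with probability tending to one, $|X|\le(\log n)^CY$ for all $\theta\in\Theta_n$ and all $x$.

Every $t$-derivative of $\Gamma_t$ is $\Gamma$ times a bounded commuting matrix. Also $\Gamma^{-1}[\partial_t^lm_t]\lesssim Q[m]$ for $l\ge1$, and $\Sigma_\theta$ is linear in $\theta$. Lemma 3 therefore gives

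$$\begin{gathered}
\|B^{(l)}\|_2\prec\chi^l\varrho,\qquad\|\Gamma^{-1/2}B^{(l)}\|\prec\chi^l\quad(l=0,1,2),\qquad\|\Omega^{-1}\|\lesssim1,\\
\|\dot\Omega\|+\|\ddot\Omega\|\prec\min(1,n^{-c}\bar h),\qquad\|\dot\Omega\|_2\prec\bar h,\qquad\|\ddot\Omega\|_2\prec\chi^2\omega,\\
|u|+|\dot u|+|\ddot u|+|\dot m_t|+|\ddot m_t|\prec\bar h,\qquad|\ddot u|+\chi^2\omega\prec n^{-c}\bar h^2.
\end{gathered}\tag{A5}$$

Here $B^{(l)}$ is the $l$th derivative along the segment. The factors $n^{-c}$ arise as follows. The rates $r_2,r_3,r_4$ are positive powers of $n$, and so is $r_1$ in case A. In case B, $\varpi$ and $\omega/\varrho$ are $O(n^{-c})$. Finally, every term of $\ddot u$ contains a factor $t-t_0$.

LEMMA 4. *We have $\ddot G\prec\epsilon\bar h^2$.*

*Proof.* Within this proof, $E$ and $\mathrm{var}$ without conditioning refer to the law proportional to $e^{-\Psi}N(w,V)$. Since $V\le I$, (F1) applies with $2V$. Put $z=E\nabla\Psi$ and $U=E\nabla^2\Psi-\mathrm{cov}(\nabla\Psi)$. Then $\mathrm{cov}(\nabla\Psi)\lesssim\epsilon^2I$ and $\|U\|\lesssim\epsilon$. Integration by parts gives

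$$Eg-w=-Vz,\qquad\mathrm{cov}(\nabla\Psi,g)=UV,\qquad dG=-z^{\mathrm T}dw-\tfrac12\mathrm{tr}\{(U-zz^{\mathrm T})\,dV\}.$$

Let $z_0$ be the value of $z$ at $\theta_0$. It equals $E(\nabla\Psi\mid s,y)$, so it has mean zero given $s$. Its Jacobian with respect to $y$ is $UB\Omega^{-1}$, which has operator norm $O(\epsilon)$ and Hilbert–Schmidt norm $O(\epsilon\varrho)$. By (F1), given $s$, the centred vector $X=(y^\circ,z_0/\epsilon)$ has Gaussian concentration with a bounded constant, and $|z_0|\prec\epsilon\varrho$. For matrices $A$ depending only on $(s,\theta,x)$, (F2) now gives

$$|AX|\prec\|A\|_2,\qquad X^{\mathrm T}AX-E(X^{\mathrm T}AX\mid s)\prec\|A\|_2,\qquad X^{\mathrm T}AX\prec\|A\|_1. \tag{A6}$$

All the matrices used below are Lipschitz in $(\theta,x)$ with polynomial constants. Uniformity thus follows from a union bound over a polynomial grid, with a discretization error that can be made smaller than any given power of $n$.

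Put $A=\dot VV^{-1}/2$, $Z=AV^{1/2}$ and $N_0=\ddot V-2ZZ^{\mathrm T}$. Use (A5) and $V^{-1}=\Gamma_t^{-1}+a^2T^{\mathrm T}\Sigma_\theta^{-1}T\lesssim(\log n)^2\Gamma^{-1}$ to obtain

$$\|Z\|+\|N_0\|\prec1,\qquad\|Z\|_2\prec\bar h,\qquad\|N_0\|_1\prec\bar h^2.$$

For the last bound, each term in the second derivative of $B\Omega^{-1}B^{\mathrm T}$ has either two first derivatives, or one second derivative and an undifferentiated $B$. In either case two Hilbert–Schmidt norms multiply to at most $\bar h^2$, up to logarithms. Also $\|\ddot\Gamma_t\|_1\lesssim d_1(t-t_0)^2$.

Similarly, the second derivative of $B\Omega^{-1}$ is $N_1+N_2$, where $\|N_1\|_1\prec\bar h^2$ and $\|N_2\|_2\prec\chi^2\varrho$. Its first two derivatives have Hilbert–Schmidt norm $\prec\bar h$. Using (A6) and $|z_0||N_2y^\circ|\prec\epsilon\chi^2\varrho^2$, we obtain

$$|\dot w|+|\ddot w|\prec\bar h,\qquad z_0^{\mathrm T}\ddot w\prec\epsilon\bar h^2,\qquad|Z^{\mathrm T}z_0|\prec\epsilon\bar h,\qquad z_0^{\mathrm T}|N_0|z_0\prec\epsilon^2\bar h^2. \tag{A7}$$

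Let $v(g)=\dot w+A(g-w)$. The images of $N(w,V)$ under $g\mapsto g+x'v(g)$ form a path of Gaussian laws. At $x'=0$ its mean and covariance have first derivatives $(\dot w,\dot V)$ and second derivatives $(0,2ZZ^{\mathrm T})$. Differentiate along this path, and correct for the difference in second derivatives using the formula for $dG$. The result is

$$\begin{aligned}
\ddot G&=-z^{\mathrm T}\ddot w-\tfrac12\mathrm{tr}(UN_0)+\tfrac12z^{\mathrm T}N_0z-E(v^{\mathrm T}\nabla^2\Psi\,v)+\mathrm{var}(v^{\mathrm T}\nabla\Psi),\\
\dot z&=E(\nabla^2\Psi\,v)-\mathrm{cov}(\nabla\Psi,v^{\mathrm T}\nabla\Psi).
\end{aligned}$$

By (F1) and (A7), with $Y=|z-z_0|$,

$$\begin{aligned}
E|v|^2&\lesssim|\dot w|^2+|Z^{\mathrm T}z|^2+\|Z\|_2^2\prec\bar h^2+Y^2,\\
\mathrm{var}(v^{\mathrm T}\nabla\Psi)&\lesssim\epsilon^2E|v|^2+|Z^{\mathrm T}z|^2+\epsilon^2\|Z\|_2^2\prec\epsilon^2\bar h^2+Y^2.
\end{aligned}$$

Thus $|\dot z|\prec\epsilon(\bar h+Y)$, and Gronwall's inequality gives $Y\prec\epsilon\bar h$. Each term of $\ddot G$ is now $\prec\epsilon\bar h^2$. □

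Let $\gamma_1,\dots,\gamma_N$ be the eigenvalues of $\Gamma$ other than the one belonging to the constants. Put $x_k=\{1+(t_0/t-1)\gamma_k\}^{-1}$, let $\Omega_0$ be the value of $\Omega$ at $\theta_0$, and define the Gaussian Kullback–Leibler divergences

$$\begin{aligned}
2\mathrm{KL}_1&=\sum_k(x_k-1-\log x_k),\\
2\mathrm{KL}_2&=\Omega^{-1}[u]+\mathrm{tr}(\Omega^{-1}\Omega_0-I)-\log\det(\Omega^{-1}\Omega_0).
\end{aligned}$$

Let $\mathrm{KL}=\mathrm{KL}_1+\mathrm{KL}_2$ and $\Delta_n=R_n^{-1}\nabla\log\tilde L(\theta_0)$.

LEMMA 5. *Uniformly on $\Theta_n$,*

$$\log\{\tilde L(\theta)/\tilde L(\theta_0)\}=h^{\mathrm T}\Delta_n-\mathrm{KL}(\theta)+o_p(1)h_2^2+O_p(n^{-c})\bar h^2.$$

*Proof.* The function $\mathrm{KL}$ and its gradient vanish at $\theta_0$. By Lemma 4, it remains to bound the second derivatives of $\ell_j+\mathrm{KL}_j$.

Up to a constant, $\ell_2+\mathrm{KL}_2=u^{\mathrm T}\Omega^{-1}y^\circ-\{\Omega^{-1}[y^\circ]-\mathrm{tr}(\Omega^{-1}\Omega_0)\}/2$. By (A5), the second derivatives of $\Omega^{-1}u$ and $\Omega^{-1}$ have Euclidean and Hilbert–Schmidt norms $\prec n^{-c}\bar h^2$. This bounds the fluctuations, by (A6). For the conditional mean, note that $\mathrm{cov}(y^\circ\mid s)-\Omega_0=a_0^2T(C_s-\Gamma)T^{\mathrm T}$. This matrix has operator norm $O(\epsilon)$ and Hilbert–Schmidt norm $O(\epsilon\omega)$. Its contribution is at most a constant times $\epsilon(\|\dot\Omega\|_2^2+\omega\|\ddot\Omega\|_2)\prec\epsilon\bar h^2$.

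Direct differentiation gives $\partial_t^2(\ell_1+\mathrm{KL}_1)=F_t[m]-\mathrm{tr}\{F_t(K-\Gamma)\}$, where

$$F_t=Q^{1/2}Z_0\{I+(t-t_0)Z_0\}^{-3}Q^{1/2},\qquad Z_0=Q^{1/2}\Gamma Q^{1/2}.$$

Both $F_t$ and its $t$-derivative lie between $\pm CQ$. On $\mathcal A_q$, replacing $\Gamma$ by $\Gamma^q$ changes $F_t$ by a form between $\pm C\delta Q$. Apply Lemma 3(ii)–(iii) on a finite grid of values of $t$ and a finite cover by events $\mathcal A_q$. Letting the mesh and $\delta$ tend to zero shows that the second derivative is $o_p(d_1)$ uniformly. □

### *The information matrix*

Let $\mathcal J$ be the Hessian of $\mathrm{KL}$ at $\theta_0$, and put $J_n=R_n^{-1}\mathcal JR_n^{-1}$. Let $M=T^{\mathrm T}\Omega_0^{-1}T$, regarded as a form on functions. For $j,k\le3$,

$$\mathcal J_{jk}=1_{\{j=k=2\}}\frac{\sum_i\gamma_i^2}{2t_0^2}+M(A_jm,A_km)+\tfrac12\mathrm{tr}(M\mathcal K_jM\mathcal K_k), \tag{A8}$$

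where $(A_1,A_2,A_3)=(I,-a_0\Gamma Q,0)$ and $(\mathcal K_1,\mathcal K_2,\mathcal K_3)=(2a_0\Gamma,-a_0^2\Gamma Q\Gamma,K_2)$.

Put $\mathcal K=a_0^2\Gamma+\kappa_0^2K_2$. A superscript $q$ will mean that $\Gamma$ is replaced by $\Gamma^q$, and we set $M^q=(\mathcal K^q+\sigma_0^2H_q^{-1})^{-1}$. Define $\mathcal J^q$ from (A8) by making these replacements, using the eigenvalues of $\Gamma^qH_q$ for the $\gamma_i$, and replacing $mm^{\mathrm T}$ by $K-\Gamma^q$. This nonrandom matrix is the Fisher information of (2) for the truncated field, written as the information in $X$ plus the expected information in $Y$ given $X$.

LEMMA 6. *On $\mathcal A_q$, $(\mathcal J_{jk}-\mathcal J^q_{jk})/(r_jr_k)=O_p(\delta)+o_p(1)$ for $j,k\le3$. The exception is $j=k=1$ with $\nu_1>\nu_2+1$, when instead $\mathcal J_{11}\to\|\xi\|_{K_2}^2/\kappa_0^2$ in probability. The last row of $J_n$ tends to $\{0,0,0,1/(2\sigma_0^4)\}$. In case B the off-diagonal entries of its first row tend to zero. Finally, $\mathcal I_n/|Tm|^2=O_p(1)$.*

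*Proof.* We have $M[f]=\min_b\{\sigma_0^{-2}|S(f-b)|^2+\mathcal K^{-1}[b]\}$. The same formula holds for $M^q$, with $H_q$ and $\mathcal K^q$. Both minima are $O(\|f\|_*^2)$, and $\mathcal K^{-1}[b]\gtrsim|b|_\alpha^2$. By (A4), either minimizer therefore satisfies $n|f-b|_0^2+|f-b|_\alpha^2\lesssim\|f\|_*^2$. Inserting each minimizer in the other problem gives the first of

$$|M[f]-M^q[f]|\lesssim\delta\|f\|_*^2,\qquad M^q\asymp\mathrm{diag}\{\min(n,k^{\alpha_2})\}. \tag{A9}$$

The second follows from $H_q\asymp n$ and $\Gamma^q\le H_q^{-1}$.

The first term of (A8) changes by a factor $1+O(\delta)$. For the third, write $\mathcal K_j=X_jY_jX_j^{\mathrm T}$, with $X_1=X_2=\Gamma^{1/2}$ and $X_3=K_2^{1/2}$. Then $\|Y_j\|\lesssim1$, and passing to $\mathcal K_j^q$ changes $Y_j$ by $O(\delta)$. Let $(a_j,b_j)$ equal $(\varpi,d_1)$ for $j=1,2$ and $(1,d_2)$ for $j=3$. The operators $X_j^{\mathrm T}MX_k$ and $X_j^{\mathrm T}M^qX_k$ have operator norm $O\{(a_ja_k)^{1/2}\}$ and trace norm $O\{(b_jb_k)^{1/2}\}$. By (A9) they differ by $O\{\delta(a_ja_k)^{1/2}\}$ in operator norm. Since $a_jb_j\lesssim r_j^2$, the third term changes by $O(\delta r_jr_k)$.

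For the second term, (A3) and Lemma 3 give $\|A_2m\|_*=O_p(\varrho)$ and $\|(A_2-A_2^q)m\|_*=O_p(\delta\varrho)$. It can therefore be replaced by $M^q(A_j^qm,A_k^qm)$, with error $O_p(\delta r_jr_k)$. Apply Lemma 3(iii) to this form. The first error there is $O(\delta\varrho^2)$. By Hölder's inequality for Schatten norms, the second is $O_p\{(\iota_j\iota_k)^{1/2}\}$, where $\iota_j=\|K^{1/2}(A_j^q)^{\mathrm T}M^qA_j^qK^{1/2}\|_2$. Here

$$\iota_2\lesssim\varrho=o(r_2^2),\qquad\iota_1^2\lesssim\sum_{k\le d_2}k^{2(\alpha_2-\alpha_1)}.$$

The sum is $O(\mathcal I_n^2/d_2)$ in case A. In case B it is $o(\mathcal I_n^2)$ when $\nu_1\le\nu_2+1$, since then $d_2=o(d_1^2)$, and it is bounded otherwise. This proves the first assertion.

When $\nu_1>\nu_2+1$,

$$E(\|\xi-m\|_*^2\mid s)\lesssim\sum_kk^{\alpha_2}\min(n^{-1},k^{-\alpha_1})\to0.$$

Also $(\kappa_0^2K_2+C/n)^{-1}\le M^q\le(\kappa_0^2K_2)^{-1}$. Monotone convergence and (A9) give $M[m]\to\|\xi\|_{K_2}^2/\kappa_0^2$. The trace term in $\mathcal J_{11}$ is $O(\omega^2)=o(1)$, which proves the exceptional assertion.

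Next, $|Tm|^2\ge M[m]$. The diagonal entries of $K-\Gamma^q$ are at least $ck^{-\alpha_1}-C/n$. Summing over $k$ up to a small multiple of $\min(d_1,d_2)$ gives $\mathrm{tr}\{M^q(K-\Gamma^q)\}\gtrsim\mathcal I_n$. Together with the preceding limit, this proves the last assertion.

The matrix $\sigma_0^2\Sigma_4-\Omega_0$ has bounded operator norm and trace norm $O(d_1+d_2)=o(n)$. Hence $(J_n)_{44}\to1/(2\sigma_0^4)$. For $k\le3$, $|\mathcal J_{4k}|\lesssim\|T\mathcal K_kT^{\mathrm T}\|_1=o(n^{1/2}r_k)$. This follows from the trace bounds of Lemma 3, except in case B with $k\le2$, where we use the bound $Cn^{1/2}\omega$. The assertion about the first row follows from $\varrho=o(r_2)$ and $\omega=o(r_1)$ in case B. □

### *Proof of Theorem* 1

We first bound $\mathrm{KL}$ below. Clearly $\mathrm{KL}_1\gtrsim h_2^2$. Since $I\lesssim\Omega\lesssim(1+a^2\varpi)I$,

$$\mathrm{KL}_2\gtrsim(1+a^2\varpi)^{-2}(|u|^2+\|\Omega-\Omega_0\|_2^2).$$

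By Lemmas 3 and 6, on an event of probability arbitrarily close to one,

$$|h_1|\lesssim|u|+|a|\varpi^{1/2}|h_2|,\qquad\|\Sigma_\theta-I\|_2\lesssim\|\Omega-\Omega_0\|_2+(1+|a|)\omega\chi.$$

Moreover, $\Sigma_\theta-I=bI+(\kappa^2-\kappa_0^2-b\kappa_0^2)\Sigma_3$, where $b=\sigma^2/\sigma_0^2-1$. Since $\mathrm{tr}\,\Sigma_3\asymp\mathrm{tr}\,\Sigma_3^2\asymp d_2=o(n)$, we have $\|\Sigma_\theta-I\|_2^2\gtrsim h_3^2+h_4^2$. Consequently

$$\mathrm{KL}\gtrsim|h|^2 \tag{A10}$$

throughout $\Theta_n$ in case B, and for $|a-a_0|\le1$ in case A. On the rest of $\Theta_n$ in case A, we have $|h|\ge n^c$ and $\mathrm{KL}\gtrsim h_2^2+|h|^2(\log n)^{-C}$.

For bounded $h$, (A5) gives $\mathrm{KL}=h^{\mathrm T}J_nh/2+o_p(1)$ uniformly. Lemma 3 gives $J_n=O_p(1)$, and (A10) bounds its eigenvalues below.

Take $h$ to be a coordinate vector or its negative. On the event $h^{\mathrm T}\Delta_n\ge0$, Lemma 5 verifies the segment condition of Lemma 2, so the true log likelihood ratio is $h^{\mathrm T}\Delta_n+O_p(1)$. A likelihood ratio has mean at most one, and hence $\Delta_n=O_p(1)$. The segment condition now holds uniformly for bounded $h$, which proves (i).

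By Lemmas 2 and 5 and (A10), the likelihood ratio is at most $C\exp(-c|h|^2)$ plus a negligible term on $\Theta_n$, with probability arbitrarily close to one. Together with Lemma 1(iii), this gives

$$\int\Big|1_\Theta(\theta_0+R_n^{-1}h)\frac{L(\theta_0+R_n^{-1}h)}{L(\theta_0)}-\exp\big(h^{\mathrm T}\Delta_n-\tfrac12h^{\mathrm T}J_nh\big)\Big|\,dh=o_p(1). \tag{A11}$$

Multiplying by the prior and normalizing proves (iii).

For (ii) we use Le Cam's argument for locally quadratic likelihoods (Le Cam & Yang, 2000, Ch. 6). Fix $h$ and put $\theta_n=\theta_0+R_n^{-1}h$. By (i), the law of the data under $\theta_0$ is contiguous to that under $\theta_n$. All the estimates above hold when the true parameter is a sequence converging to an interior point. Exchanging the roles of $\theta_0$ and $\theta_n$ therefore gives mutual contiguity.

Generate data under $\theta_0$ and $\theta_n$ from the same $\zeta_1$. Since $t_n\to t_0$, the two log histograms are uniformly close. With high probability both therefore belong to the same event $\mathcal A_q$ of a finite cover. The approximations in Lemma 6 hold for both samples, by contiguity. For the exceptional entry, first approximate $\|\xi\|_{K_2}^2$ by a finite partial sum of its eigenexpansion computed from $\log\hat p$, so that the statement concerns the data alone. Letting $\delta\to0$ shows that the two versions of $J_n$ differ by $o_p(1)$.

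Along any subsequence on which $(\Delta_n,J_n)$ converges in law to some $(\Delta,J)$, Le Cam's third lemma now gives

$$E\{f(J)\exp(h^{\mathrm T}\Delta-\tfrac12h^{\mathrm T}Jh)\}=Ef(J)$$

for all $h$ and all bounded continuous $f$. Thus $\Delta\mid J\sim N(0,J)$, which proves (ii). □

### *Proof of Corollary* 1

The posterior of $h_1$ is approximately normal with mean $(J_n^{-1}\Delta_n)_1$ and variance $(J_n^{-1})_{11}$. By Theorem 1(ii), this mean divided by the standard deviation is asymptotically standard normal. This proves (i) and the assertion about length.

Along a subsequence on which $J_n$ converges in law to $J$, the experiment is locally asymptotically mixed normal. For such experiments, the local minimax bound for the probability in (ii) is $\mathrm{pr}\{|(J^{-1}\Delta)_1|>x\}$ (Le Cam & Yang, 2000, Ch. 6). This is the limiting error probability of $\tilde a$, so (ii) follows.

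When $\nu_1>\nu_2+1$, $r_1$ is bounded, so the laws for any two values of $a$ are contiguous. The limiting variance in (iii) follows from Lemma 6. Part (iv) follows on multiplying the two terms in (A11) by $\pi_a$. □

### *Proof of Corollary* 2

Let $L_\rho$ be the likelihood for a pair of ranges $\rho$. With the stated normalization, the laws of $(\zeta_1,\zeta_2)$ for different ranges are equivalent (Zhang, 2004). Let $f_\rho$ be the density relative to the true ranges. The corresponding laws of the data are mutually contiguous, so under $P_0$ the expansions in Theorem 1(i) and (A11) hold for each $L_\rho$, with some $(\Delta_n^\rho,J_n^\rho)$. Also

$$L_\rho(\theta)/L(\theta)=E_\theta\{f_\rho(\zeta_1,\zeta_2)\mid s,y\}.$$

Approximate $f_\rho$ in mean by a bounded continuous function $f$ on $L^2\times L^2$. Since $r_1\to\infty$, we have $\theta_n\to\theta_0$. The histogram and the bin averages of the outcomes thus give estimators $(\hat\zeta_1,\hat\zeta_2)$ that are consistent under both $\theta_0$ and $\theta_n$. At either parameter, the displayed ratio is close in mean to $f(\hat\zeta_1,\hat\zeta_2)$.

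By contiguity the two ratios differ by $o_p(1)$, and they are bounded away from zero and infinity in probability. Hence $\Delta_n^\rho-\Delta_n$ and $J_n^\rho-J_n$ are $o_p(1)$. Each of the finitely many conditional posteriors therefore has the same normal approximation. □

### *Proof of Theorem* 2

By Lemma 6 it suffices to invert $\mathcal J^q$. The truncation can be ignored, since it changes the covariances in (2) by an arbitrarily high power of $1/n$. Let $x_k$ now denote the eigenvalues of $H_q^{1/2}K_1H_q^{1/2}$. In the corresponding basis, (2) consists of independent bivariate normal vectors with covariances $I+x_k\Lambda$.

The Fourier transform of $K_1$ is asymptotic to $c_\nu|\omega|^{-2-2\nu}$ at large frequencies $\omega$. By Widom (1963), the number of eigenvalues of $q^{1/2}K_1q^{1/2}$ exceeding $x$ is asymptotic to $(4\pi)^{-1}(c_\nu/x)^\gamma\int q^\gamma$ as $x\to0$. Centring is a finite-rank change and does not affect this. Let $D_n^q$ be $D_n$ with $q$ in place of $p$. Riemann sums give

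$$\sum_k\frac{lx_k}{1+lx_k}\sim D_n^q\,l^\gamma,\qquad\sum_k\frac{x_k^2}{(1+l_ix_k)(1+l_jx_k)}\sim D_n^q\,c_{ij}. \tag{A12}$$

The information in a direction $d\Lambda$ is therefore asymptotic to $\tfrac12D_n^q\sum_{i,j}c_{ij}(o_i^{\mathrm T}d\Lambda\,o_j)^2$. For fixed $\sigma$, the matrix $\Lambda$ is a smooth reparameterization of $(a,t,\kappa^2)$. Since $a=\sigma\Lambda_{12}/\Lambda_{11}$, we have $da=\tau^{-2}\mathrm{tr}(W\,d\Lambda)$. Inverting the diagonal information form and letting $\delta\to0$ proves the result. □

### *Proof of Theorem* 3

Return to the unwhitened contrasts $y=S\mu+\sigma e$, where $e$ is standard normal. Both predictors estimate the sample average of $\mu$ by that of the outcomes, which contributes $O_p(1)$ to the loss. The truncation and the modification change the posterior mean of $S\mu$ by $o_p(1)$, by the choice of $N$ and Lemma 2.

For a covariance $\mathcal C\asymp K_2$, put $\Omega_{\mathcal C}=S\mathcal CS^{\mathrm T}+\sigma^2I$ and $M_{\mathcal C}=S^{\mathrm T}\Omega_{\mathcal C}^{-1}S$. The kriging error is

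$$\sigma e-\sigma^2\Omega_{\mathcal C}^{-1}(Sf+\sigma e), \tag{A13}$$

with $f=ag+\eta$ and $\mathcal C=(a^2\tau^2+\kappa^2)K_2$. The posterior mean of $S\mu$ is $y+\sigma^2\nabla_y\log\tilde L$, and $|\nabla_yG|\lesssim|z_0|=o_p(d_1^{1/2})$. Up to this order its error is also (A13), now with $f=a(g-m)+\eta$ and $\mathcal C=\mathcal K$.

Given $s$, the norm of (A13) has bounded variance, by (F1). Its expected square is

$$\sigma^2\big\{\mathrm{tr}(M_{\mathcal C}\mathcal CM_{\mathcal C}\mathcal C)+E(F[f]\mid s)\big\},\qquad F=M_{\mathcal C}-M_{\mathcal C}\mathcal CM_{\mathcal C}.$$

For the posterior mean, $E(F[f]\mid s)=\{1+O(\epsilon)\}\mathrm{tr}(F\mathcal C)$. For kriging, the difference from $\mathrm{tr}(F\mathcal C)$ is $a^2[F[m]-\mathrm{tr}\{F(K-C_s)\}]+o(1)$. The proof of (A9) applies to $M_{\mathcal C}$, so on $\mathcal A_q$ the form $F$ is within $\pm C\delta Q$ of a nonrandom form bounded by $CQ$. By Lemma 3 the difference is $o_p(d_1)$. In both cases, then, the loss is $\sigma^2\mathrm{tr}(M_{\mathcal C}\mathcal C)+o_p(d_1)$.

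By (A9), replacing the design by $H_q$ and $\Gamma$ by $\Gamma^q$ changes each eigenvalue of $\mathcal C^{1/2}M_{\mathcal C}\mathcal C^{1/2}$ by $O(\delta)$. By (A2), the eigenvalues beyond index $bd_1$ sum to $O(d_1b^{-\nu})$, both before and after the replacement. Letting $\delta\to0$ and then $b\to\infty$ justifies the replacement. The two traces become

$$\sum_k\{x_k\Lambda(I+x_k\Lambda)^{-1}\}_{22},\qquad\sum_k\frac{x_k\Lambda_{22}}{1+x_k\Lambda_{22}},$$

and (A12) gives the stated limits. Since $l\mapsto l^\gamma$ is strictly concave, $(\Lambda^\gamma)_{22}\le(\Lambda_{22})^\gamma$. Equality holds exactly when $(0,1)^{\mathrm T}$ is an eigenvector of $\Lambda$, that is, when $a=0$. □
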